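# Global path following for fixed-wing aircraft: a necessary and sufficient condition, and convergence within thrust and attack angle limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study path following for the aircraft model of Kai, Hamel and Samson, whose inputs are thrust and angular velocity. The wind is measured, the side force is unknown up to a known bound, and the reference velocity, its derivative and the wind are bounded and Lipschitz. We prove that if one trajectory with bounded inputs approaches the reference flight with vanishing lateral airspeed, then a sampled feedback does so from every initial state. Nothing is assumed about the closed-loop motion, and the reference may contain zero-lift and vertical phases. When the reference can be flown exactly, convergence is ultimately exponential. If moreover the wind is constant and the reference has nonzero airspeed and thrust below the weight, global convergence holds within any nonnegative thrust range and any acute attack angle limit that the reference satisfies with a margin. The angle limit is enforced after an arbitrarily short initial time and above an arbitrarily small airspeed.

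## 1 Introduction

Path following asks a vehicle to join a given curve and to travel along it at a given speed. Much of the work on fixed-wing aircraft treats the guidance part of this problem on a kinematic model, for which global results are available [5]. The dynamic part is harder. An aircraft turns by banking its lift, and it should fly with zero sideslip because its side force is poorly known. The attitude that meets both requirements becomes indeterminate when the force required from the wing and engine is parallel to the air velocity.

Kai, Hamel and Samson [1], building on [2,3], designed guidance, speed and attitude control together on a model with lift and drag. Their convergence theorem [1, Theorem 1] is conditional. It assumes that seven quantities stay away from zero along the closed-loop flight, that the initial attitude error differs from $\pi$, and that the heading does not converge to an unstable equilibrium. Their stability theorem [1, Theorem 2] is local, and needs zero wind, constant speed and two conditions A1, A2 on the path. Thrust and attack angle limits are discussed there but lie outside both theorems. The singularity cannot be removed by retuning. If the desired acceleration $a^*$ is continuous in the air velocity $v_a$, then $v_a\times(a^*-g)$, which defines the desired wing axis, is a tangent field on each sphere of constant airspeed and so vanishes somewhere.

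The design has since been extended to compound aircraft, with the guarantees inherited from [1], in [4]. Tail-sitter controllers [6,7,8] and inverse flight dynamics [9] treat the degenerate configurations by special rules, such as freezing or replacing an axis. The closest global result that we know is that of Willebeek-LeMair and Woolsey [10]. It tracks every smooth reference through free fall up to a nonzero residual error, for vehicles with a steerable and unbounded thrust and no sideslip requirement.

This paper keeps the model of [1] and changes the controller. Under the regularity assumption (R) below, and with a known bound on the side force, we obtain three results.

- **Theorem 1** replaces all the conditions of [1, Theorem 1] by one condition on the reference, which is necessary as well as sufficient. Convergence then holds from every initial state.
- **Theorem 2** gives local exponential stability under A1 alone, with time-varying wind and speed. Without A1, it gives an estimate with exponent $1/2$ in the initial error for every reference that can be flown exactly.
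- **Theorem 3** gives global convergence in constant wind under thrust and attack angle limits, for references strictly inside these limits that need less thrust than the weight.

The controller switches, and it may use large angular velocities. Section 4.2 lists its limitations.

Several tools are borrowed. The rewriting of the aerodynamic force and the attitude law come from [1,3]. Generating a missing direction with sinusoids is classical [11], as is iterating such maneuvers in a sampled feedback [12]; Lie bracket motions of airplanes are studied in [13]. Our capture law is the extremal aiming of Krasovskii and Subbotin [14,15], composed sequentially as in [16]. Proposition 4 uses a Poincaré–Bendixson index argument of the kind developed for differential inclusions in [17]. The new ingredients are a balanced maneuver that produces any small mean force at a bounded angular velocity, a monotonicity property of the attainable forces, and the fact that a bounded flight in constant wind, with thrust below the weight, accumulates on a connected set of trim velocities.

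Section 2 presents the model. Section 3 gives the controller, Theorems 1 and 2, and examples. Section 4 treats the flight envelope, and Section 5 concludes. The proofs are in the appendices.

## 2 Control model

### 2.1 Notation

We use nondimensional units in which the mass is $1$.

- $p$ and $v$ are the position and velocity. Gravity is $g=g_0k_0$, with $k_0$ the downward unit vector.
- $R=(\imath,\jmath,k)\in SO(3)$ is the body frame, with $\imath$ along the nose and $\jmath$ along the wing.
- $v_w(t)$ is the wind, and $x=v-v_w$ is the air velocity (written $v_a$ in [1]). Flight is *balanced* when the lateral airspeed $x\cdot\jmath$ is zero.
- $H(x)=|x|x$, and $\Pi_\imath$ is the projection orthogonal to $\imath$.
- $e_1,e_2,e_3$ is the standard basis, and $\mathrm{Rot}(\phi b)$ is the rotation of angle $\phi$ about the unit vector $b$.
- $\mathrm{sat}(y)=\min(1,\mu/|y|)\,y$, where $\mu>0$ is a design parameter. This map is 1-Lipschitz.

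### 2.2 Aerodynamic forces

Let $c_0,c_1>0$ and $\bar c_0=c_0+2c_1$. In the model of [1], thrust and aerodynamic force add up to $\mathcal F+S$, where

$$\mathcal F(x,T,\imath)=T\imath-c_0H(x)-2c_1|x|\Pi_\imath x=\bar T\imath-\bar c_0H(x),\qquad \bar T=T+2c_1H(x)\cdot\imath, \tag{1}$$

$$|S|\le\kappa\,|x|\,|x\cdot\jmath|. \tag{2}$$

The side force $S$ is unknown and may point in any direction. It may be any function, measurable in time and continuous in the state, that satisfies (2). The constant $\kappa$ is known.

### 2.3 Body dynamics

The inputs are the thrust $T$ and the angular velocity $\omega$:

$$\dot p=v,\qquad \dot v=g+\mathcal F(x,T,\imath)+S,\qquad \tfrac{d}{dt}(\imath,\jmath,k)=\omega\times(\imath,\jmath,k). \tag{3}$$

The state and the wind are measured. Our conclusions hold for all Carathéodory solutions.

## 3 Control

### 3.1 Objectives and useful relations

Let $q(s)$ be the path, parametrized by arc length in the direction of travel, and let $v^*(t)$ be the desired speed. Choose a starting abscissa $s_0$ and put

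$$p_r(t)=q\Big(s_0+\int_0^tv^*\Big),\qquad v_r=\dot p_r,\qquad a_r=\dot v_r .$$

The path may cross itself. Throughout the paper we assume:

**(R)** $v_r$, $a_r$ and $v_w$ are bounded and Lipschitz on $[0,\infty)$.

The objective is that $\tilde p=p-p_r$, $\tilde v=v-v_r$ and $x\cdot\jmath$ tend to zero. Then the distance to the path vanishes, the speed error vanishes, and the velocity approaches $v^*q'$. Conversely, the exponential convergence in [1, Theorem 1] makes $\dot s-v^*$ integrable, where $s$ is the abscissa of the closest point. So it achieves this objective for some $s_0$.

Set $x_r=v_r-v_w$ and $f_r=a_r-g+\bar c_0H(x_r)$. Both are bounded and Lipschitz, and

$$\dot{\tilde v}=\bar T\imath-f_r-\bar c_0\big(H(x)-H(x_r)\big)+S. \tag{4}$$

A *reference frame* is a Lipschitz map $R_r=(\imath_r,\jmath_r,k_r):[0,\infty)\to SO(3)$. We denote its angular velocity by $\omega_r$, and define its *defect* and its thrust by

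$$\delta=|f_r\times\imath_r|+|x_r\cdot\jmath_r|,\qquad \bar T_r=f_r\cdot\imath_r,\qquad T_r=\bar T_r-2c_1H(x_r)\cdot\imath_r .$$

The reference is **flyable** if it has a frame with $\delta(t)\to0$. The frame is **exact** if $\delta\equiv0$, which means that $(p_r,v_r,R_r)$ is a balanced solution of (3). A sufficient condition for an exact frame to exist is

**(A1)** $\ \inf_t|x_r\times(a_r-g)|>0$.

Indeed $x_r\times f_r=x_r\times(a_r-g)$, so one can take $\imath_r$ along $f_r$ and $\jmath_r$ along $x_r\times f_r$, as in [1,2]. For zero wind and constant speed, (A1) keeps this nose direction away from the tangent, which is the content of A1 in [1]. Condition A2 of [1] bounds $|f_r\cdot q'|$ from below, and we never use it.

Given a frame, let $\Theta$ be the rotation angle between $R$ and $R_r$, and put

$$E=|\tilde p|+|\tilde v|+\Theta,\qquad z=\tilde v+\mathrm{sat}(\tilde p),\qquad W=|\tilde p|+\frac{|z|}{4L},$$

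where $L=1+(2\bar c_0+\kappa)X$ and $X=1+\sup|x_r|$.

### 3.2 Control design

The controller works in steps $[t_n,t_{n+1}]$ of length $h$, with $t_0=0$. A subscript $n$ denotes a value at $t_n$. The parameters $\sigma,\mu,\epsilon>0$ are chosen small, in this order, and $\lambda\in(0,\mu]$ is arbitrary. At time $t_n$ the controller selects:

1. a *tracking step* if $|z|\le2\mu$ and $\Theta\le\mu^2$;
2. otherwise, an *alignment step* if $|\tilde v|\le\mu/2$;
3. otherwise, a *capture step*.

#### 3.2.1 Tracking

Evaluate the following at $t_n$:

$$\rho=|z|+|\mathrm{sat}(\tilde p)|,\qquad u=-8L\,R_r^\top z .$$

Choose $\alpha$ so that the projection of $R_r^\top x_r$ on the plane $(e_1,e_3)$ is a nonnegative multiple of $b=(\cos\alpha,0,\sin\alpha)^\top$. The step is *regular* if $|\bar T_{r,n}\sin\alpha|\ge\sigma$, and *singular* otherwise. Set

$$\text{regular: }\ \bar\rho=\rho,\ \ h=\sqrt\mu;\qquad\quad\text{singular: }\ \bar\rho=\rho+\lambda e^{-t_n},\ \ h=\sqrt{\mu\bar\rho}.$$

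Let $\vartheta=2\pi(t-t_n)/h$, and let $\langle\cdot\rangle$ denote the mean over the step.

If $|\bar T_{r,n}|\ge\sigma$, put $\psi=0$, $\ell=1$ and $\hat T=\bar T_{r,n}$. Otherwise choose a nonzero thrust modulation

$$\psi(t)=\sum_{j=1}^4\psi_j\cos2j\vartheta\qquad\text{with}\qquad\langle\psi\,\imath_r\rangle=0 .$$

This is possible because there are three linear conditions on four coefficients. Scale $\psi$ so that a coefficient $\psi_\ell$ of largest modulus equals $-4\sigma$, and put $\hat T=\bar T_{r,n}+2\sigma$. In both cases, with $\varsigma=\sin\ell\vartheta$,

$$|\hat T|\ge\sigma,\qquad\langle(\bar T_{r,n}+\psi)\varsigma\rangle=0,\qquad\langle(\bar T_{r,n}+\psi)\varsigma^2\rangle=\hat T/2. \tag{5}$$

Let $U=2u/\hat T$ and define

$$\text{regular: }\ \theta_1=\phi_1=0,\quad\phi_2=U_2/\sin\alpha;$$

$$\text{singular: }\ \theta_1=|U|^{1/2},\quad\phi_1=U_2\cos\alpha/|U|^{1/2},\quad\phi_2=U_2\sin\alpha,$$

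with $\phi_1=0$ if $U=0$. In both cases set

$$\theta_2=\tfrac12\phi_1^2\sin\alpha\cos\alpha-U_3,\qquad\tau=u_1+\tfrac14\hat T(\theta_1^2+\phi_1^2\sin^2\alpha).$$

The desired frame $\bar R=(\bar\imath,\bar\jmath,\bar k)$ pitches by $\theta=\theta_1\varsigma+\theta_2\varsigma^2$ and banks about $b$ by $\phi=\phi_1\varsigma+\phi_2\varsigma^2$:

$$\bar R=R_r(t)\,Q,\qquad Q=\mathrm{Rot}(\phi b)\,\mathrm{Rot}(\theta e_2).$$

It equals $R_r$ at both ends of the step. With $\bar\omega$ its angular velocity, apply

$$T=\bar T_r(t)+\psi+\tau-2c_1H(x)\cdot\imath,\qquad\omega=\bar\omega+\tfrac12(\imath\times\bar\imath+\jmath\times\bar\jmath+k\times\bar k). \tag{6}$$

In a singular step, pitching and banking in phase produce a mean lateral force even when the reference lift is zero. Their amplitude is $O(\sqrt\rho)$ and the step length is at least $\sqrt{\mu\rho}$, so the angular velocity stays bounded.

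**Proposition 1.** *Let $\Delta_n=\Theta_n+\sup_{[t_n,t_{n+1}]}\delta$. There is a constant $C$, independent of $\mu$ and $\lambda$, such that for small $\mu$ every tracking step has the following properties.*

*(i) During the step, $|\tilde v|+\Theta\le C\sqrt\mu$, $\ |T-T_r|\le|\psi|+C\sqrt\mu$ and $|\omega|\le C/\sqrt\mu$. Also $\Theta_{n+1}\le e^{-h/2}\Theta_n$.*

*(ii) If $\delta\le\mu^2$ during the step, the next step is again a tracking step. In all cases*

$$W_{n+1}\le W_n-\tfrac h2\min(W_n,\mu)+h(\bar\rho-\rho+C\Delta_n). \tag{7}$$

*(iii) During the step, $E\le C(W_n+\sqrt{\bar\rho}+\Delta_n)$. In a regular step,*

$$E+|T-T_r|+\sqrt\mu\,|\omega-\omega_r|\le C(W_n+\Delta_n).$$

#### 3.2.2 Alignment and capture

Both are *slew steps*. A slew step has a target thrust $T$, a target frame $\hat R=(\hat\imath,\hat\jmath,\hat k)$, and length

$$h=\epsilon/\Lambda,\qquad\Lambda=1+|x_n|.$$

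The thrust is constant. During the first $\epsilon h$ time units, the nose turns to $\hat\imath$ along a shortest great-circle arc, and the aircraft then rolls about the nose to $\hat R$. This can be done with $|\omega|\le2\pi\Lambda/\epsilon^2$. For the rest of the step $\omega=0$.

An alignment step has the target $(T_r(t_n),R_r(t_n))$.

A capture step uses a guide velocity $v_g(t)$ and a set $\mathcal U(x)$ of allowed pairs $(T,\imath)$. Let $D=|v-v_g|$, and let $d$ be a unit vector with $v_g-v=Dd$ at $t_n$. The target $(T,\hat\imath)$ attains

$$\Gamma=\max_{(T,\imath)\in\mathcal U(x_n)}d\cdot\big(g+\mathcal F(x_n,T,\imath)-\dot v_g(t_n)\big), \tag{8}$$

and $\hat\jmath$ is any unit vector orthogonal to $\hat\imath$ and $x_n$.

**Proposition 2.** *Let the target thrusts lie in a fixed bounded set, and let $v_g$ be $v_r$ or a constant in a fixed bounded set. Fix $\nu,\gamma>0$. For small $\epsilon$, the vectors $x$ and $v-v_g$ change by at most $C\epsilon\Lambda$ during any slew step, with $C$ independent of $\epsilon$. If $D_n\le\nu$, then $D_{n+1}\le2\nu$. In a capture step with $D_n\ge\nu$ and $\Gamma\ge\gamma D_n^2$,*

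$$D_{n+1}\le D_n-\tfrac12\gamma hD_n^2. \tag{9}$$

In this section we take

$$v_g=v_r,\qquad\mathcal U(x)=\{T_c\}\times\mathbb S^2,\qquad T_c=\sqrt2\,\sup|T_r|. \tag{10}$$

The next result says that, whatever its velocity error, the aircraft can push toward the reference harder than the reference moves away.

**Proposition 3.** *With the choice (10), $\Gamma\ge\frac12c_0D_n^2-\delta(t_n)$.*

**Theorem 1 (Convergence).** *Under (R), the following are equivalent.*

*(a) For at least one initial state and one side force satisfying (2), some bounded measurable input gives a solution on $[0,\infty)$ with $\tilde v\to0$ and $x\cdot\jmath\to0$.*

*(b) The reference is flyable.*

*(c) There is a feedback such that, for every initial state and every side force satisfying (2), the solutions exist on $[0,\infty)$, the inputs are bounded along each solution, and $\tilde p$, $\tilde v$ and $x\cdot\jmath$ tend to zero.*

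*Given a frame with $\delta\to0$, the controller above is such a feedback. It gives $E\to0$, and $|\omega|\le C(1+|x|)$ with $C$ independent of the initial state. The convergence is ultimately exponential if $\delta$ decays exponentially, in particular if the frame is exact. If $\inf T_r>0$, then at all times*

$$0\le T\le\sqrt2\,\sup T_r .$$

**Theorem 2 (Local exponential stability).** *Assume (R) and let the frame be exact. There are $C,E_0>0$, independent of $\lambda$ and of the side force satisfying (2), with the following properties.*

*(i) If $E(0)+\lambda\le E_0$, then $E(t)\le C\,(E(0)+\lambda)^{1/2}e^{-t/8}$.*

*(ii) If (A1) holds and $\sigma$ is small enough, all tracking steps are regular, and $E(0)\le E_0$ implies*

$$E(t)+|T-T_r|+|\omega-\omega_r|\le C\,E(0)\,e^{-t/4}.$$

In (i) one may choose $\lambda=E(0)$ when $0<E(0)\le\mu$. The decay rates refer to the chosen unit of time.

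### 3.3 Application to particular curves

Without wind, (A1) fails on a vertical line flown at constant speed. It also fails on a vertical circle of radius $r$ flown at a constant speed with $v^{*2}\le g_0r$. Both cases are covered by the following result.

**Corollary.** *Suppose that $v_r$ and $v_w$ are real analytic with a common period, and that $x_r$ never vanishes. Then an exact frame exists, so Theorems 1 and 2(i) apply. This includes every straight line and every closed regular analytic curve, flown at a constant speed $v^*$ in a constant wind with $|v_w|\ne v^*$.*

## 4 Complementary issues

### 4.1 Thrust and attack angle limits

The capture law (10) may use large attack angles, where model (1) ignores stall. We now bound the angle $\angle(\imath,x)$ between the nose and the air velocity. This angle dominates both the attack angle and the sideslip angle.

Let $0\le T_{\min}<T_{\max}$ and $0<\alpha_{\max}<\pi/2$. We assume:

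**(L)** The wind is constant, the frame is exact, $\inf|x_r|>0$, and

$$T_{\min}<T_1:=\inf T_r,\qquad T_2:=\sup T_r<\min(T_{\max},g_0),\qquad\alpha_1:=\sup\angle(\imath_r,x_r)<\alpha_{\max}.$$

Fix $\alpha_2\in(\alpha_1,\alpha_{\max})$ and put

$$\mathcal U_1(x)=[T_1,T_2]\times\{\imath:\angle(\imath,x)\le\alpha_1\},\qquad\mathcal U_2(x)=[T_{\min},T_{\max}]\times\{\imath:\angle(\imath,x)\le\alpha_2\}.$$

At $x=0$ every $\imath$ is allowed. Define the convexified accelerations and the set of trim velocities by

$$\mathcal K(x)=g+\mathrm{conv}\,\mathcal F(x,\mathcal U_1(x)),\qquad\mathcal E=\{x:0\in\mathcal K(x)\}.$$

The set $\mathcal E$ contains the steady dive $y_0=V_\infty k_0$, where $c_0V_\infty^2=g_0+T_1$.

**Proposition 4.** *Under (R) and (L):*

*(i) $\mathcal E$ is compact and connected, and $0\notin\mathcal E$.*

*(ii) $x_r(t)$ has an accumulation point in $\mathcal E$ as $t\to\infty$.*

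*(iii) There are $D_0,\gamma>0$ such that, for $\mathcal U=\mathcal U_2$ and $v_g=y+v_w$ with $y\in\mathcal E$, one has $\Gamma\ge\gamma D_n^2$ whenever $D_n\le D_0$. For $y=y_0$ this holds for all $D_n$.*

By (i) and (ii), there is a chain $y_0,\dots,y_N$ in $\mathcal E$ with $|y_{j+1}-y_j|\le D_0/2$, whose last point is an accumulation point of $x_r$. We replace (10) by

$$\mathcal U=\mathcal U_2,\qquad v_g=y_j+v_w, \tag{11}$$

where $j$ is the largest index with $|x_n-y_j|\le D_0$, and $j=0$ if there is none.

**Theorem 3 (Convergence within the flight envelope).** *Assume (R) and (L), and let $V_0>0$. With the capture law (11) and small enough $\sigma,\mu,\epsilon$, the following hold for every initial state and every side force satisfying (2).*

*(i) The solutions exist on $[0,\infty)$, the inputs are bounded along each solution, and $E$ and $x\cdot\jmath$ tend to zero, ultimately exponentially.*

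*(ii) $T_{\min}\le T\le T_{\max}$ at all times.*

*(iii) $\angle(\imath,x)\le\alpha_{\max}$ at every time $t\ge\epsilon$ at which $|x|\ge V_0$.*

*Theorem 2 remains valid for this controller.*

For example, take the data of [1]: a mass of $2$ kg, $c_0=0.006$ and $c_1=0.5$. Level flight at an airspeed of $10$ m/s needs about $4.35$ N of thrust and an attack angle of about $11^\circ$. Theorem 3 applies with $T_{\min}=0$, $T_{\max}=4.4$ N and $\alpha_{\max}=12^\circ$, although the weight is $19.6$ N.

### 4.2 Required information and limitations

The reference frame is part of the flight plan. Its values over the coming step are needed in advance only when $|\bar T_r|<\sigma$. For small $\sigma$, this never happens under (L), or under (A1) with an exact frame.

Unlike [1], we use a bound $\kappa$ on the side force, but no measurement of the acceleration. If the acceleration is measured, then $S$ is known. One can then restart the controller with $\kappa$ doubled whenever (2) is seen to fail. There are finitely many restarts, and the global convergence statements apply after the last one.

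As in the theorems of [1], $\omega$ is an input, and no prescribed limit on it or on its derivative is imposed. The slew steps are fast. If singular steps persist, their frequency grows without bound as the error vanishes, and we do not claim that the inputs converge to $(T_r,\omega_r)$. The law (11) may begin with a dive, and it ignores the ground. We report no simulations.

## 5 Concluding remarks

In the model of [1], under (R), the singular configurations of balanced flight do not obstruct global convergence. A reference can be reached from every state as soon as it can be reached from one. In constant wind, an exactly flyable reference with nonzero airspeed and thrust below the weight can be reached within limits arbitrarily close to those it needs itself. We do not know whether the factor $\sqrt2$ in Theorem 1 can be reduced to $1$ for general winds, or whether Theorem 1 holds with bounded torques.

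## Appendix A. Proof of Proposition 1

Constants, including those in $O(\cdot)$, are independent of $\mu$, $\lambda$ and $n$. We have

$$|\tilde v_n|\le\rho\le\min(3\mu,4LW_n),\qquad\bar\rho\le4\mu,\qquad h\le\sqrt\mu,\qquad\tau=O(\rho).$$

Let $A=\max(|\theta|+|\phi|)$ over the step. Then $A=O(\rho)$ in a regular step and $A=O(\sqrt\rho)$ in a singular one. Let $\chi=1$ if $\psi\ne0$, and $\chi=0$ otherwise; $\chi=1$ occurs only in singular steps. With $B=\sqrt\mu\,\bar\rho+\Delta_n$, it follows in both cases that

$$h(A+\rho+\chi h)+\rho^{3/2}=O(B). \tag{12}$$

**A priori bounds.** Let $\tilde\theta$ be the angle between $R$ and $\bar R$. The sum of cross products in (6) has norm $2\sin\tilde\theta$. Differentiating $\mathrm{tr}(\bar R^\top R)=1+2\cos\tilde\theta$ therefore gives $\dot{\tilde\theta}=-\sin\tilde\theta$, as in [1, Proposition 4]. Hence $\tilde\theta\le\Theta_ne^{-(t-t_n)/2}$ and $\Theta\le\Theta_n+A$.

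By (4), $\dot{\tilde v}=O(1)$ as long as $|\tilde v|\le1$. So $|\tilde v|\le3\mu+Ch<1$ throughout the step. Moreover

$$|\omega-\omega_r|\le C(A/h+\Theta_n),\qquad|T-T_r|\le|\psi|+|\tau|+C(|\tilde v|+\Theta). \tag{13}$$

This proves (i).

**Mean force.** Put $b'=e_2\times b=(\sin\alpha,0,-\cos\alpha)^\top$, so that $b\times b'=e_2$. Since $\mathrm{Rot}(\theta e_2)e_1=\cos(\alpha+\theta)\,b+\sin(\alpha+\theta)\,b'$,

$$Qe_1=\cos\theta\,e_1-\sin\theta\,e_3+\sin(\alpha+\theta)\big(\sin\phi\,e_2+(\cos\phi-1)b'\big).$$

Expanding gives $Qe_1=e_1+\varsigma N'+\varsigma^2N+O(\rho^{3/2})$, where $N'$ is a constant vector and

$$N=\begin{pmatrix}-\frac12(\theta_1^2+\phi_1^2\sin^2\alpha)\\ \phi_2\sin\alpha+\theta_1\phi_1\cos\alpha\\ -\theta_2+\frac12\phi_1^2\sin\alpha\cos\alpha\end{pmatrix}.$$

Our choices give $N_2=U_2$, $N_3=U_3$ and $\tau e_1+\frac12\hat TN=u$. By (5), and since $\tau A=O(\rho^{3/2})$,

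$$\big\langle\tau e_1+(\bar T_{r,n}+\psi+\tau)(Qe_1-e_1)\big\rangle=u+O(\rho^{3/2}). \tag{14}$$

**Velocity during the step.** Let $\zeta(t)=\int_{t_n}^t\psi$. It is $O(\chi h)$, has zero mean, and vanishes at both ends of the step. Put $w=\tilde v-\zeta\,\imath_{r,n}$.

The vector $Qe_2-e_2$ is $O(A)$ and orthogonal to $b$, while $R_r^\top x_r$ stays within $O(\Delta_n+h)$ of a fixed multiple of $b$. Therefore

$$x_r\cdot\bar\jmath=x_r\cdot\jmath_r+(R_r^\top x_r)\cdot(Qe_2-e_2)=O(\Delta_n+hA).$$

Also $\imath_{r,n}\cdot\bar\jmath=O(A+h)$ and $|\jmath-\bar\jmath|\le\Theta_n$. Writing $x=x_r+w+\zeta\imath_{r,n}$ and using (12), we obtain

$$|x\cdot\jmath|\le|w|+O(B). \tag{15}$$

Equation (4) now reads

$$\dot{\tilde v}=\psi\,\imath_r+R_r\big[\tau e_1+\bar T(Qe_1-e_1)\big]-\bar c_0\big(H(x)-H(x_r)\big)+S+O(\Delta_n). \tag{16}$$

Hence $|\dot w|\le C(|w|+A+\rho+\chi h+\Delta_n)$. Gronwall's inequality and (12) give, throughout the step,

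$$w=\tilde v_n+O(B). \tag{17}$$

**Mean of (16).** The first term has mean zero. In the second, freezing $R_r$ and $\bar T_r$ at $t_n$ costs $O(h(A+\rho))$. By (14), its mean is $-8Lz_n+O(B)$.

The derivative $H'$ is globally Lipschitz, so

$$H(x_r+\zeta\imath_{r,n})-H(x_r)=\zeta H'(x_{r,n})\imath_{r,n}+O(\chi h^2),$$

and this has mean $O(B)$. Since $H$ is $2X$-Lipschitz on the ball of radius $X$, we also have $|H(x)-H(x_r+\zeta\imath_{r,n})|\le2X|w|$. Finally, $|S|\le\kappa X|w|+O(B)$ by (15). With (17), these estimates give

$$|\tilde v_{n+1}-\tilde v_n+8Lhz_n|\le h\big((L-1)\rho+CB\big),\qquad|\tilde p_{n+1}-\tilde p_n-h\tilde v_n|\le ChB .$$

**Decrease of $W$.** Take $\mu$ so small that $8Lh\le1$. Recall that $\tilde v_n=z_n-\mathrm{sat}(\tilde p_n)$ and that sat is 1-Lipschitz. Enlarging $C$,

$$|z_{n+1}|\le(1-8Lh)|z_n|+h(L\rho+CB),$$

$$|\tilde p_{n+1}|\le|\tilde p_n|-h|\mathrm{sat}(\tilde p_n)|+h|z_n|+ChB .$$

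Thus $W_{n+1}\le W_n-\frac34h\rho+2ChB$. We have $\rho\ge\min(W_n,\mu)$, so (7) follows once $2C\sqrt\mu\le\frac14$.

If $\delta\le\mu^2$ during the step, then $CB\le C(4\mu^{3/2}+2\mu^2)\le\mu$ for small $\mu$. In that case

$$|z_{n+1}|\le2\mu-16Lh\mu+h(3L\mu+\mu)\le2\mu .$$

Since also $\Theta_{n+1}\le\mu^2$, this proves (ii). Part (iii) follows from $|\tilde v|\le\rho+C(\chi h+B)$, from $\Theta\le\Theta_n+A$, and from (13). ∎

## Appendix B. Proof of Proposition 2

We have $|\dot x|+|\dot v-\dot v_g|\le C(1+|x|)^2$. For small $\epsilon$, it follows that $1+|x|\le2\Lambda$ during the step, and that both vectors change by at most $Ch\Lambda^2=C\epsilon\Lambda$. If $D_n\le\nu$, then $\Lambda$ is bounded, so $D_{n+1}\le2\nu$ for small $\epsilon$.

Consider a capture step. After the rotation, $|x\cdot\jmath|\le|x-x_n|\le C\epsilon\Lambda$. Hence $S$ and $\mathcal F(x,T,\hat\imath)-\mathcal F(x_n,T,\hat\imath)$ are $O(\epsilon\Lambda^2)$. The rotation takes a fraction $\epsilon$ of the step, and $\dot v_g$ varies by $O(\epsilon)$. The increment $I$ of $v-v_g$ therefore satisfies

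$$d\cdot I\ge h(\Gamma-C\epsilon\Lambda^2),\qquad|I|\le Ch\Lambda^2 .$$

Now $D_{n+1}=|D_nd-I|\le D_n-d\cdot I+|I|^2/(2D_n)$. For $D_n\ge\nu$ we have $\Lambda\le C_\nu D_n$, and so

$$D_{n+1}\le D_n-h(\Gamma-C'_\nu\epsilon D_n^2).$$

This gives (9) for small $\epsilon$. ∎

## Appendix C. Proof of Proposition 3

Fix the unit vector $d$. For $T\ge0$ let

$$M_T(x)=\max_{|\imath|=1}d\cdot\big(T\imath-2c_1|x|\Pi_\imath x\big).$$

We claim that

$$M_T(x+sd)\le M_{T'}(x)\qquad\text{whenever }s\ge0\text{ and }T'\ge\sqrt2\,T. \tag{18}$$

Write $x=\xi d+\xi'd'$, with $\xi'\ge0$ and $d'$ a unit vector orthogonal to $d$. With $i_1=\imath\cdot d$ and $i_2=\imath\cdot d'$, the maximized quantity is

$$Ti_1+2c_1\sqrt{\xi^2+\xi'^2}\,\big(-\xi(1-i_1^2)+\xi'i_1i_2\big).$$

We may restrict the maximum to $i_1,i_2\ge0$. So $M_T$ is nondecreasing in $T$. It is also nonincreasing in $\xi$ on $\xi\le0$, where the square root and the last bracket are both nonnegative and nonincreasing. By moving $x$ along $d$ until it reaches $x+sd$ or the plane $\xi=0$, we see that it suffices to prove (18) for $\xi\ge0$.

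The maximum of $2(x\cdot\imath)(d\cdot\imath)$ is $|x|+\xi$. It is attained when $\imath$ bisects $x$ and $d$ (take $\imath=d$ if $x=0$). Therefore

$$M_0(x)=c_1|x|(|x|-\xi),\qquad\partial_\xi M_0=-c_1(|x|-\xi)^2/|x|\le0 .$$

For $\xi\ge0$ the bisector has $d\cdot\imath\ge1/\sqrt2$. Hence

$$M_{T'}(x)\ge M_0(x)+T\ge M_0(x+sd)+T\ge M_T(x+sd),$$

which proves (18).

Next, $\partial_\xi(d\cdot H)=|x|+\xi^2/|x|\ge2|\xi|$. Integrating gives $d\cdot(H(x+sd)-H(x))\ge s^2/2$.

At $t_n$ we have $x_r=x+D_nd$ and $|a_r-g-\mathcal F(x_r,T_r,\imath_r)|\le\delta$. Since $\mathcal F$ is unchanged by $(T,\imath)\mapsto(-T,-\imath)$,

$$\Gamma\ge c_0\,d\cdot\big(H(x_r)-H(x)\big)+M_{T_c}(x)-M_{|T_r|}(x_r)-\delta\ge\tfrac12c_0D_n^2-\delta .\qquad∎$$

## Appendix D. Proof of Theorem 1

Clearly (c) implies (a).

**(a) implies (b).** Take for $R_r$ the attitude of the given solution. It is Lipschitz, and $x_r\cdot\jmath\to0$. The air velocity is bounded, so $S\to0$. By (4),

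$$\tfrac{d}{dt}(\imath\times\tilde v)=f_r\times\imath+o(1).$$

Since $\imath\times\tilde v\to0$, the integral of $f_r\times\imath$ over $[t,t+s]$ tends to zero as $t\to\infty$, for each fixed $s$. This function is Lipschitz, so it tends to zero. Hence $\delta\to0$.

**(b) implies (c).** Use Proposition 2 with $\nu=\mu/2$ and $\gamma=c_0/4$. Take $\epsilon$ so small that an alignment step ends with $|\tilde v|\le\mu$ and $\Theta\le\mu^2$. It is then followed by a tracking step.

*Boundedness.* Tracking and alignment steps end with $|\tilde v|\le1$. By Propositions 2 and 3, a capture step decreases $|\tilde v|$ if $c_0|\tilde v_n|^2\ge4\sup\delta$, and otherwise it ends with $|\tilde v|\le C$. So $x$ is bounded. The step lengths are then bounded below on bounded time intervals, and $t_n\to\infty$. The bounds on the inputs follow from Proposition 1(i) and the definition of a slew step.

*Capture.* After some time, $\delta\le\min(\mu^2,c_0\mu^2/16)$. From then on, every capture step has $\Gamma\ge c_0D_n^2/4$. By (9), it increases $1/D$ by at least $c_0h/8$. Since capture steps require $D>\mu/2$, a run of them lasts at most $16/(c_0\mu)+1$. A tracking step therefore occurs, and by Proposition 1(ii) all later steps are tracking steps.

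*Convergence.* Now $\Theta_n$ decays exponentially, so $\beta_n:=\bar\rho-\rho+C\Delta_n\to0$. Let $0<m\le\mu$, and let $n$ be so large that $\beta_n\le m/4$ from then on. By (7), $W$ decreases by at least $hm/4$ per step while $W_n\ge m$, and $W_n\le m$ implies $W_{n+1}\le m$. Thus $W_n\to0$. Proposition 1(iii) gives $E\to0$, and $|x\cdot\jmath|\le\delta+CE\to0$.

*Rate.* Let $0<a\le\frac14$. If $W_n\le\min(\mu,Me^{-at_n})$ and $\beta_n\le\frac14Me^{-at_n}$, then (7) gives

$$W_{n+1}\le(1-h/4)Me^{-at_n}\le Me^{-at_{n+1}}. \tag{19}$$

When $\delta$ decays exponentially, so does $\beta_n$. Induction from a large index then shows that $W_n$, and hence $E$, decay exponentially.

*Thrust.* Suppose $\inf T_r>0$. Slew steps use $T_c$ or a value of $T_r$. In tracking steps, $|T-T_r|\le16\sigma+C\sqrt\mu$. This is less than $\min(\inf T_r,(\sqrt2-1)\sup T_r)$ if $\sigma$ and then $\mu$ are small. ∎

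## Appendix E. Proofs of Theorem 2 and the Corollary

**Theorem 2.** For small $E(0)$ the first step is a tracking step. Since $\delta\equiv0$, so are all the others. Then $\beta_n\le C(E(0)+\lambda)e^{-t_n/2}$. Apply (19) from $n=0$, with $a=\frac14$ and $M=C'(E(0)+\lambda)$, where $M\le\mu$ if $E_0$ is small. This gives $W_n\le Me^{-t_n/4}$. Part (i) follows from Proposition 1(iii) and $\bar\rho\le4LW_n+\lambda e^{-t_n}$.

For an exact frame, $|x_r\times f_r|=|x_r||\bar T_r\sin\alpha|$. Under (A1), all tracking steps are therefore regular when $\sigma$ is small. Then $\bar\rho=\rho$, so $\lambda$ drops out of $M$. The second estimate in Proposition 1(iii) gives (ii). ∎

**Corollary.** A periodic analytic vector function $f\not\equiv0$ is parallel to an analytic unit vector function. To see this, write $f=(t-t_*)^mf_1$ near each zero $t_*$, with $f_1(t_*)\ne0$, and continue the sign along $\mathbb R$. The unit vector has twice the period of $f$ as a period, so it is Lipschitz.

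Since $x_r$ never vanishes, $f_r$ is analytic. Let $\imath_r$ be the unit vector function associated with $f_r$, or a constant if $f_r\equiv0$. Let $\jmath_r$ be the one associated with $x_r\times\imath_r$. If $x_r\times\imath_r\equiv0$, solve instead $\dot\jmath_r=(\imath_r\times\dot\imath_r)\times\jmath_r$ from a unit vector orthogonal to $\imath_r(0)$. In every case the resulting frame is exact. ∎

## Appendix F. Proof of Proposition 4

**(i)** Fix a vertical plane $P$ through the origin and identify it with $\mathbb C$. For $x\in P$, the set $\mathcal K(x)$ is convex and symmetric about $P$. So its section $K(x)=\mathcal K(x)\cap P$ equals its projection on $P$.

Write $x=Ve$ with $V>0$ and $|e|=1$. By (1) and rotational symmetry,

$$K(x)=\{g+e(a+V^2b):(a,b)\in\mathcal B\}.$$

Here $\mathcal B\subset\mathbb C^2$ is the convex hull of the projected pairs $(T\imath,\mathcal F(e,0,\imath))$, written in axes attached to $e$. It is compact and independent of $x$. On $\mathcal B$ we have $|a|\le T_2<g_0$ and $\mathrm{Re}\,b\le-c_0$.

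For each $(a,b)\in\mathcal B$, the equation $|a+V^2b|=g_0$ thus has exactly one positive root $V^2$, which depends continuously on $(a,b)$. The trim condition then determines $e=-g/(a+V^2b)$. Also $0\notin\mathcal K(0)$, because $T_2<g_0$.

So $\mathcal E_P=\mathcal E\cap P$ is a continuous image of $\mathcal B$. It is compact and connected, contains $y_0$, and omits $0$. Rotating it about the vertical axis gives $\mathcal E$, and (i) follows.

**(ii)** Let $P_+$ be one of the closed half-planes of $P$ bounded by the vertical axis. Rotate $x_r(t)$ about this axis to a point $\eta(t)\in P_+$. The curve $\eta$ is bounded and Lipschitz.

By (L), $\dot x_r\in\mathcal K(x_r)$. Where $x_r$ is not vertical, $\dot\eta$ is the rotated projection of $\dot x_r$ on the vertical plane containing $x_r$. At almost every time at which $x_r$ is vertical, $\dot\eta=\dot x_r$. Hence $\dot\eta\in K(\eta)$ almost everywhere.

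Suppose that (ii) fails. Then the closure $Z$ of some tail of $\eta$ is compact and disjoint from $\mathcal E_P$. The map $K$ is locally bounded, with closed graph and convex values. By separation and a partition of unity, there is a continuous vector field $\xi$ on $P\setminus\mathcal E_P$ with

$$\xi(y)\cdot w>0\qquad\text{for all }w\in K(y).$$

For $y\in Z$, this product is bounded below by a positive constant.

Call an oriented segment *positive* if it avoids $\mathcal E_P$ and its direction has a positive product with $\xi$ at each of its points. Small perturbations of a positive segment are positive. By uniform continuity of $\xi$ near $Z$, there is $s>0$ such that all chords of the tail spanning a time between $s$ and $2s$ are positive, with a uniform margin.

Since $\eta$ is bounded, there are times at least $3s$ apart at which its values are arbitrarily close. Join them by such chords, and move the last vertex onto the first. This gives a closed polygon with positive edges. Perturb its vertices into general position in the interior of $P_+$, and follow it until it first meets itself. We obtain a simple closed polygon with positive edges.

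After the corners are rounded, the tangent still has a positive product with $\xi$. By Hopf's turning tangent theorem, $\xi$ has winding number $\pm1$ along the polygon. So $\xi$ cannot be continuous and nonzero on the whole enclosed region, and this region contains a point of $\mathcal E_P$.

But $\mathcal E_P$ is connected and misses the polygon. It also contains $y_0$, which lies on the boundary of $P_+$ and hence outside the polygon. This is a contradiction.

**(iii)** Let $y\in\mathcal E$ and $|d|=1$. The maximum of $d\cdot(g+\mathcal F(y,T,\imath))$ over $\mathcal U_1(y)$ is nonnegative. We claim that the maximum over $\mathcal U_2(y)$ is strictly larger.

Otherwise, a maximizer in $\mathcal U_1(y)$ would be an interior maximizer of $\bar T\,(d\cdot\imath)$ in $\mathcal U_2(y)$. Differentiating in $T$ gives $d\cdot\imath=0$. Differentiating in $\imath$ along $d$ then gives $\bar T=0$. This is impossible, since $T>0$ and $y\cdot\imath>0$.

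The maximum over $\mathcal U_2(x)$ is continuous in $(x,d)$ for $x\ne0$. By compactness, it is at least some $\gamma_1>0$ within some distance $D_0$ of $\mathcal E$. Thus $\Gamma\ge(\gamma_1/D_0^2)D_n^2$ when $D_n\le D_0$.

For $y=y_0$, write $x=Ve$ with $V\ge0$ and $|e|=1$, and use the allowed pair $(T_1,e)$. With $c=e\cdot k_0$,

$$(y_0-x)\cdot\big(g+\mathcal F(x,T_1,e)\big)=(V+V_\infty)\Big[c_0(V^2-VV_\infty+V_\infty^2)-T_1+c\,(T_1-c_0VV_\infty)\Big].$$

The bracket and $|x-y_0|^2$ are both affine in $c\in[-1,1]$.

- At $c=1$ they equal $c_0(V-V_\infty)^2$ and $(V-V_\infty)^2$.
- At $c=-1$ they equal $c_0V^2+g_0-T_1$ and $(V+V_\infty)^2$.

So the bracket is at least $\gamma_0|x-y_0|^2$, where $\gamma_0=(g_0-T_1)/(2V_\infty^2)\le c_0/2$. Since $V+V_\infty\ge|x-y_0|$, we get $\Gamma\ge\gamma_0D_n^2$. For $D_n=0$ this follows from $g+\mathcal F(y_0,T_1,k_0)=0$. Take $\gamma=\min(\gamma_0,\gamma_1/D_0^2)$. ∎

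## Appendix G. Proof of Theorem 3

Under (L), $\bar T_r\ge T_1$. Choose $\sigma\le T_1$, so that $\psi=0$. By Proposition 1(i) and $\inf|x_r|>0$, both limits hold during tracking steps when $\mu$ is small. Put $\nu=\min(D_0/2,\mu/8)$, and take $\epsilon$ small enough for Proposition 2 and for the alignment property used in Appendix D. Since $\delta\equiv0$, an alignment or tracking step is followed only by tracking steps.

**Convergence.** Suppose that all steps are capture steps. By Propositions 2 and 4(iii), a step aimed at $y_j$ decreases the distance to $y_j$ according to (9) if that distance is at least $\nu$. Otherwise it ends within $2\nu\le D_0$ of $y_j$. So the index $j$ never decreases, $x$ is bounded, and $t_n\to\infty$.

While $j$ stays constant, (9) brings the distance below $\nu$ in finite time. If $j<N$, then $|x-y_{j+1}|\le D_0$ at that moment, and the index increases. Hence $|x_n-y_N|\le2\nu$ for all large $n$.

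There are arbitrarily large times at which $|x_r-y_N|\le\nu$. At the next sampling time, $|\tilde v|\le3\nu+C\epsilon\le\mu/2$, so the step is not a capture step. This is a contradiction. Tracking therefore begins in finite time, and the convergence and rate arguments of Appendix D give (i). The proof of Theorem 2 involves only tracking steps, so it is unchanged.

**Limits.** All slew targets have thrust in $[T_{\min},T_{\max}]$, which gives (ii).

For (iii), a slew step with $n=0$ ends by time $\epsilon$. Consider a slew step with $n\ge1$, and a time $t$ in it with $|x(t)|\ge V_0$. The preceding step was a capture step. By Proposition 2, for small $\epsilon$ the vectors $x_{n-1}$, $x_n$ and $x(t)$ are nonzero, and their directions differ by at most $C\epsilon$, where $C$ depends on $V_0$.

The nose at $t_n$ is the previous target, so it is within $\alpha_2+C\epsilon$ of $x_n$. The new target is within $\alpha_2$ of $x_n$. For an alignment step this holds because $\alpha_1+C\mu\le\alpha_2$ for small $\mu$. A spherical cap of radius less than $\pi/2$ contains the shortest arc between any two of its points. Therefore

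$$\angle(\imath(t),x(t))\le\alpha_2+2C\epsilon\le\alpha_{\max}$$

for small $\epsilon$. ∎
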